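# Redundancy, Delay and Dictionary Size of Variable-to-Variable Codes for Every Memoryless Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the complexity that a binary variable-to-variable (V2V) code needs in order to reach a redundancy $\rho$, for every non-dyadic memoryless source on a finite alphabet. The tradeoff between redundancy and the mean delay of a source symbol is given by an explicit trigonometric sum, up to constant factors in both quantities. The constants depend only on the smallest symbol probability. The same sum gives the logarithm of the required dictionary size within a further factor $\log(2/\rho)$, which cannot be removed in general. As a consequence, we obtain an exact formula for the supremum $\beta$ of the exponents $b$ such that the best code with at most $M$ words has redundancy $O((\log M)^{-b})$. No Diophantine condition is assumed and no null set is excluded. Always $1\le\beta\le3$, and a rational source with four symbols has $\beta\le2$.

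## I. Introduction

Let $A$ be a memoryless source whose $m\ge2$ symbols have probabilities $p_1,\dots,p_m>0$. A *dictionary* $W$ is a finite set of nonempty words such that each infinite source sequence has exactly one prefix in $W$. Let $\tau$ be the length of that prefix. A V2V code parses its input into words of $W$ and encodes them with a binary Huffman code [1]. Its *redundancy* and its *symbol delay* are

$$\mathcal R_W=\frac{\mathcal L(W)-\mathcal H(W)}{\mathrm E\tau},\qquad \mathcal D_W=\frac{\mathrm E\tau^2}{\mathrm E\tau},\tag{1}$$

where $\mathcal L(W)$ is the mean codeword length and $\mathcal H(W)$ is the entropy of a word. Thus $\mathcal D_W$ is the length of the word containing a source symbol, averaged over the symbols of a long input. We write $\mathcal R_{\min}(M)$ for the least redundancy of a dictionary with at most $M$ words. Logarithms are binary. A source is *dyadic* if every $\log p_j$ is an integer. Such sources can be coded with no redundancy, so **we assume throughout that $A$ is not dyadic**.

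Optimal V2V codes have mostly been sought by exhaustive search [2]. To shorten that search, Blanes, Hernández-Cabronero, Serra-Sagristà and Marcellin [3] bound the redundancy of a Huffman code when only some probabilities are known. This lets them discard the dictionaries that contain given words. The question behind such a search is how small $\mathcal R_{\min}(M)$ is for the source at hand. Merhav [4] lists it as open.

Earlier estimates are stated in terms of $\bar N=\mathrm E\tau$. Khodak [5] constructs, for every source, an infinite sequence of codes with redundancy $O(\bar N^{-5/3})$ and word lengths $O(\bar N\log\bar N)$. Hence $\mathcal R_{\min}(M)\le(\log M)^{-5/3+o(1)}$ for infinitely many $M$. He also states a lower bound of order $\bar N^{-9}(\log\bar N)^{-8}$ for almost all sources. Bugeaud, Drmota and Szpankowski [6] make the construction explicit and give further bounds for almost all sources, including the lower bound $\bar N^{-2m-1-\varepsilon}$; see also [7]. Bounds for almost all sources say nothing about a particular source, such as one with rational probabilities.

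Our main result, Theorem 1, applies to each source and each target redundancy. With $e(s)=\exp(2\pi\mathrm is)$, it shows that the attainable performance is governed by the numbers

$$\lambda(h)=1-\sum_{j=1}^m p_j\,e(-h\log p_j),\qquad h\in\mathbb Z.\tag{2}$$

In particular, Theorem 3 states that

$$\beta:=\liminf_{M\to\infty}\frac{\log(1/\mathcal R_{\min}(M))}{\log\log M}=1+\frac2\omega,\tag{3}$$

where $\omega\in[1,\infty]$ is the abscissa of convergence of $\sum_{h\ge1}h^{-s}/|\lambda(h)|$.

Several ingredients are borrowed. Identity (4) below is Khodak's, as is the idea of meeting Kraft's inequality by passing gradually between two dictionaries that round in opposite directions [5]. The function $1-\sum p_j^s$ is central to the analysis of Tunstall codes and digital trees, where its Diophantine behavior controls error terms [7], [8]. The sum (7) is modeled on the recurrence criterion of Chung and Fuchs [9], and estimating hitting probabilities by Green functions is classical.

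### A. Codeword Lengths and Kraft Sums

Fix $p_*>0$ with $p_j\ge p_*$ for all $j$, and put $q=\max_jp_j\le1-p_*$. The letters $c$ and $C$ denote positive constants that depend only on $p_*$ and may change between occurrences. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the source. The distance from $s$ to the nearest integer is $\|s\|$.

Let $\alpha$ take the value $\alpha_j=-\log p_j$ with probability $p_j$. The self-information $S_n$ of the first $n$ source symbols is a random walk with steps distributed as $\alpha$, and $\mathrm E\,e(h\alpha)=1-\lambda(h)$.

Suppose that each word of $W$ is assigned an integer $\ell$. Let $x=\ell-S_\tau$ be the *excess* of the parsed word, and let $K=\sum2^{-\ell}=\mathrm E\,2^{-x}$ be the Kraft sum. Then

$$\mathrm Ex=\mathrm Ef(x)+\frac{1-K}{\ln2},\qquad f(x)=x+\frac{2^{-x}-1}{\ln2}.\tag{4}$$

The function $f$ satisfies

$$f(x)\ge c\min\{x^2,|x|\}\ \text{ on }\mathbb R,\qquad f(x)\le x^2/2\ \text{ on }[-1,1].\tag{5}$$

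The Huffman lengths have $K\le1$ and $\mathrm Ex=\mathcal R_W\mathrm E\tau$. Conversely, any integers with $K\le1$ are the lengths of a prefix code, and so give $\mathcal R_W\le\mathrm Ex/\mathrm E\tau$.

Finally, $\Pr(\tau\ge n)\le|W|q^n\le q^{n/2}$ for $n\ge n_1=2\log|W|/\log(1/q)$. Therefore $\mathrm E\tau^2\le n_1\mathrm E\tau+C$, and

$$\mathcal D_W\le C\log|W|.\tag{6}$$

Section II states the general bound. Its lower half is proved in Section III and its upper half in Section IV. Section V derives (3), Section VI gives examples, and Section VII concludes.

## II. General Bound

For $N\ge0$, put

$$\gamma_N(h)=\operatorname{Re}\frac1{1+N\lambda(h)}.$$

We have $\operatorname{Re}\lambda(h)\ge0$, and Lemma 1 below shows that $\lambda(h)\ne0$ for $h\ge1$. With $\lambda=\lambda(h)$,

$$\frac{\partial\gamma_N(h)}{\partial N}=-\frac{(1+N^2|\lambda|^2)\operatorname{Re}\lambda+2N|\lambda|^2}{|1+N\lambda|^4}.$$

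Hence $\gamma_N(h)$ decreases strictly from $1$ to $0$ as $N$ grows.

**Definition 1 (Resolution Time).** For an integer $Q\ge1$, let $T(Q)$ be the unique $N$ for which

$$\sum_{h=1}^Q\gamma_N(h)=\frac1{16}.\tag{7}$$

Set $T(0)=1$. For $0<\rho\le1$, let

$$\Lambda(\rho)=\max\{T(Q):Q\ge0,\ Q^2T(Q)\le1/\rho\}.$$

Informally, $T(Q)$ is the time that $S_n$ takes to spread modulo $1$ at resolution $1/Q$. Since $T(Q)>Q$ by Lemma 2, evaluating $\Lambda(\rho)$ requires $\lambda(h)$ only for $h\le\rho^{-1/3}$.

**Theorem 1.** *There are $c,C>0$, depending only on $p_*$, such that the following hold for every non-dyadic source and every $0<\rho\le1$.*

*(a) Every dictionary with $\mathcal R_W\le c\rho$ has*
$$\mathcal D_W\ge c\Lambda(\rho)\qquad\text{and}\qquad\log|W|\ge c\Lambda(\rho).$$

*(b) Some dictionary with $\mathcal R_W\le C\rho$ has*
$$\mathcal D_W\le C\Lambda(\rho)\qquad\text{and}\qquad\log|W|\le C\Lambda(\rho)\log(2/\rho).$$

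The proof is completed at the end of Section IV. We begin with three lemmas.

**Lemma 1.** *Given $h\ge1$, write $h\alpha_j=b_j+y_j$ with $b_j\in\mathbb Z$ and $|y_j|\le1/2$. Let $h\alpha=b+y$ be the corresponding random variables.*

*(a) $8\,\mathrm Ey^2\le|\lambda(h)|$ and $|\mathrm Ey|\le C|\lambda(h)|$.*

*(b) Either $|\lambda(h)|\ge C^{-h}$, or the numbers $b_j/h$ are integers with $\sum_j2^{-b_j/h}=1$.*

*(c) $|\lambda(h)|\ge C^{-h}|\lambda(1)|>0$. In particular, some $\alpha_j$ is irrational.*

*Proof:* (a) We have $\lambda(h)=\mathrm E(1-e(y))$. Apply $1-\cos2\pi y\ge8y^2$ to the real part, and $|2\pi y-\sin2\pi y|\le Cy^2$ to the imaginary part.

(b) Let $\Xi=\sum_j2^{-b_j/h}-1=\mathrm E\,2^{y/h}-1$. By (a), $|\Xi|\le C|\lambda(h)|$. For $k=\lceil\log(1/p_*)\rceil+1$, the number $2^k\Xi$ lies in $\mathbb Z[2^{1/h}]$, and its conjugates have modulus at most $3\cdot2^k$. If $\Xi\ne0$, the norm of $2^k\Xi$ is a nonzero integer, so $|\Xi|\ge(3\cdot2^k)^{-h}$.

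Suppose that $\Xi=0$. Each $2^{-b_j/h}$ is a positive rational multiple of one of $1,2^{1/h},\dots,2^{(h-1)/h}$. These numbers are linearly independent over $\mathbb Q$, so every $b_j/h$ is an integer.

(c) The source is not dyadic, so $\lambda(1)\ne0$ by (a). In the first case of (b), use $|\lambda(1)|\le2$. In the second, $\lambda(1)=\mathrm E(1-e(y/h))$, and (a) gives $|\lambda(1)|\le C|\lambda(h)|$. If all $\alpha_j$ were rational, some $\lambda(h)$ would vanish. ∎

**Lemma 2.** *The function $T$ is increasing, and $T(Q)\ge Q+1$. Moreover, for $Q\ge1$:*

*(a) $\max_{1\le h\le Q}3/|\lambda(h)|\le T(Q)\le16\sum_{h=1}^Q1/|\lambda(h)|\le C^QT(1)$.*

*(b) $\sum_{h=1}^Q\gamma_N(h)\le1/32$ for $N\ge4T(Q)$.*

*(c) If $T(Q)\ge4T(Q-1)$, then $|\lambda(Q)|\le32/T(Q)$.*

*Proof:* Put $z=N\lambda(h)$ and $a=\operatorname{Re}z\ge0$. Then

$$\frac1{|1+z|^2}\le\gamma_N(h)=\frac{1+a}{|1+z|^2}\le\frac1{|z|}.\tag{8}$$

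From $|1-\lambda(h)|\le1$ we get $|z|^2\le2Na$, and hence $\gamma_N(h)\ge1/(2N+2)$. So $T(Q)\ge8Q-1\ge Q+1$ for $Q\ge1$. Monotonicity follows because the terms of (7) are positive.

At $N=T(Q)$, (7) and (8) give $|z|\ge3$ for $1\le h\le Q$, as well as the second inequality of (a). The third follows from Lemma 1(c) and $T(1)\ge3/|\lambda(1)|$.

When $|z|\ge3$ we have $|1+z|\le\frac43|z|$, so

$$\gamma_{4N}(h)\le\frac{1+a}{4|z|^2}\le\frac49\gamma_N(h).$$

This proves (b). Under the hypothesis of (c), the first $Q-1$ terms of (7) therefore sum to at most $1/32$. The last term is then at least $1/32$, and (8) applies. ∎

Let $\nu$ be independent of the source and geometric on $\{0,1,\dots\}$ with mean $N$. Then $\mathrm E\,e(hS_\nu)=1/(1+N\lambda(h))$. The Fejér kernel is

$$F_Q(s)=\sum_{|h|<Q}\Big(1-\frac{|h|}Q\Big)e(hs)=\frac{\sin^2\pi Qs}{Q\sin^2\pi s}.$$

For fixed $Q\ge1$, define the real trigonometric polynomial

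$$g_N(s)=\mathrm EF_{2Q}(s+S_\nu)=\sum_{|h|<2Q}\Big(1-\frac{|h|}{2Q}\Big)\frac{e(hs)}{1+N\lambda(h)}.\tag{9}$$

**Lemma 3.** *(a) If $N\ge T(Q)$, then $0\le g_N\le5$.*

*(b) $\sum_{h=1}^Q1/|\lambda(h)|\le40\,T(Q)(1+\ln Q)$.*

*Proof:* (a) Clearly $g_N\ge0$. Pairing $h$ with $-h$ in (9) gives

$$g_N(s)+g_N(-s)=2\sum_{|h|<2Q}\Big(1-\frac{|h|}{2Q}\Big)\gamma_N(h)\cos2\pi hs\le2g_N(0).$$

Since $F_{2Q}\le2F_Q$, we have $g_N(0)\le2\,\mathrm EF_Q(S_\nu)\le2(1+2/16)$.

(b) Let $N$ be the $j$th largest of the numbers $1/|\lambda(h)|$, $1\le h\le Q$. Then $N\le T(Q)$ by Lemma 2(a). By (8), at least $j$ of these frequencies have $\gamma_N(h)\ge1/4$, so $g_N(0)\ge j/4$. The quantity

$$(N+1)g_N(0)=\sum_{n\ge0}\Big(\frac N{N+1}\Big)^n\mathrm EF_{2Q}(S_n)$$

increases with $N$. Thus $Nj/4\le5(T(Q)+1)\le10\,T(Q)$. Sum over $j$. ∎

## III. A Lower Bound on V2V Code Redundancy

The next inequality covers all dictionaries at once. Its constant does not depend on the source or on the alphabet.

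**Theorem 2.** *There is an absolute constant $c_0>0$ such that, for every non-dyadic source, every dictionary $W$ and every $Q\ge1$,*

$$Q^2\,T(Q)\,\mathcal R_W+\frac{\mathcal D_W}{T(Q)}\ge c_0.\tag{10}$$

The idea is that a good code brings $S_n$ close to an integer at the end of each word. If the words are also short, the walk looks the same over times $T(Q)$ and $4T(Q)$, which contradicts Lemma 2(b). The first half of this argument is the following lemma.

**Lemma 4.** *Let $g$ be a real trigonometric polynomial of degree at most $2Q$ with $|g|\le5$, and let $R=\mathcal R_W\mathrm E\tau$. Then, with an absolute constant $C$,*

$$|\mathrm Eg(S_\tau)-g(0)|\le CQ^2R,\qquad\mathrm E\big(g(S_\tau)-g(0)\big)^2\le CQ^2R.$$

*Proof:* Use the Huffman lengths, so that $g(S_\tau)=g(-x)$ and, by (4), $\mathrm Ef(x)\le\mathrm Ex=R$. Bernstein's inequality gives $|g'|\le CQ$ and $|g''|\le CQ^2$. By (5), both $|g(-x)-g(0)+g'(0)x|$ and $(g(-x)-g(0))^2$ are at most $CQ^2f(x)$. Take expectations, and note that $|g'(0)\,\mathrm Ex|\le CQR$. ∎

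*Proof of Theorem 2:* All constants in this proof are absolute. Write $T=T(Q)$ and $Lg(s)=g(s)-\mathrm Eg(s+\alpha)$. The stopping time $\tau$ is bounded, so optional stopping gives

$$g(0)-\mathrm Eg(S_\tau)=\mathrm E\sum_{n=0}^{\tau-1}Lg(S_n).\tag{11}$$

The operator $L$ multiplies $e(hs)$ by $\lambda(h)$. Hence (9) yields

$$N\,Lg_N=F_{2Q}-g_N.\tag{12}$$

Let $u=g_T-g_{4T}$. By Lemma 3(a), $|u|\le5$. By the monotonicity of $\gamma_N$ and Lemma 2(b),

$$u(0)\ge\sum_{h=1}^Q\big(\gamma_T(h)-\gamma_{4T}(h)\big)\ge\frac1{32}.$$

We estimate $U=\mathrm E\sum_{n<\tau}u(S_n)$ in two ways. By (12), $u=4T\,Lg_{4T}-T\,Lg_T$. So (11) and Lemma 4 give

$$U\le CTQ^2R.\tag{13}$$

On the other hand, (12) and Lemma 3(a) give the one-sided bound

$$Lu=\frac{3F_{2Q}+g_{4T}}{4T}-\frac{g_T}T\ge-\frac5T.$$

Apply optional stopping from time $n$, conditionally on the first $n$ symbols. On the event $\{\tau>n\}$, it shows that $u(S_n)$ is at least the conditional expectation of $u(S_\tau)-5\tau/T$. Summing over $n$, and then using the Cauchy–Schwarz inequality and Lemma 4, we obtain

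$$U\ge\mathrm E[\tau\,u(S_\tau)]-\frac{5\,\mathrm E\tau^2}T\ge\frac{\mathrm E\tau}{32}-C\sqrt{Q^2R\,\mathrm E\tau^2}-\frac{5\,\mathrm E\tau^2}T.\tag{14}$$

Combine (13) with (14) and divide by $\mathrm E\tau$:

$$\frac1{32}\le CTQ^2\mathcal R_W+C\sqrt{Q^2\mathcal R_W\mathcal D_W}+\frac{5\mathcal D_W}T.$$

The square root is the geometric mean of the two terms in (10), so it is at most their sum. ∎

Together with (6), the theorem gives a bound in terms of size.

**Corollary 1.** *There is $c_1>0$, depending only on $p_*$, such that $M\ge m$ and $\log M\le c_1T(Q)$ imply*
$$\mathcal R_{\min}(M)\ge\frac{c_0}{2Q^2T(Q)}.$$

## IV. Construction of Dictionaries

Two constructions are needed. The first ends a word when $S_n$ is within about $1/Q$ of an integer. The second treats the case in which $T$ jumps at $Q$. The walk then stays near the lattice $Q^{-1}\mathbb Z$ for a long time, and much smaller excesses are available.

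### A. Hitting Times

For given $Q$, decompose each step as $Q\alpha=b+y$, as in Lemma 1. Summing the two parts gives $QS_n=Z_n+Y_n$ with $Z_n\in\mathbb Z$.

**Lemma 5.** *There are $C_0\ge1$ and $c_2>0$, depending only on $p_*$, with the following properties. Let $Q\ge1$ and $t=T(Q-1)$.*

*(a) Let $J\subseteq\mathbb R/\mathbb Z$ be any closed arc of length $\min\{1,2/Q\}$. With probability at least $15/16$, $S_n\in J$ for some $0\le n\le C_0t$.*

*(b) Suppose that $Q\ge2$ and $t|\lambda(Q)|\le c_2$, and let $r$ be any integer. With probability at least $15/16$, $Z_n\equiv r\pmod Q$ for some $0\le n\le C_0t$.*

*Proof:* Let $\nu,\nu'$ be geometric with mean $t$, independent of each other and of the source.

(a) We may assume $Q\ge3$. Selberg's minorant [10, Ch. 1] is a trigonometric polynomial $\Psi\le\mathbf 1_J$ of degree at most $Q-1$ with integral $|J|-1/Q=1/Q$. Its Fourier coefficients have modulus at most $\int|\Psi|\le3/Q$. By (7) and (8),

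$$\Pr(S_{\nu+\nu'}\in J)\ge\frac1Q-\frac6Q\sum_{h=1}^{Q-1}\frac1{|1+t\lambda(h)|^2}\ge\frac5{8Q}.\tag{15}$$

Also, $F_k(s)\ge4k/\pi^2$ for $|s|\le1/(2k)$. So Lemma 3(a), with $Q-1$ in place of $Q$, gives

$$\sup_s\Pr(s+S_\nu\in J)\le C/Q.\tag{16}$$

The same bound then holds for $S_{\nu+\nu'}$.

Let $\sigma$ be the time of first entry into $J$. Conditionally on the walk up to $\sigma$ and on $\sigma\le\nu+\nu'$, the remaining time $\nu+\nu'-\sigma$ is distributed as a mixture of $\nu$ and $\nu+\nu'$, by lack of memory. Therefore the left side of (15) is at most $(C/Q)\Pr(\sigma\le\nu+\nu')$, and $\Pr(\sigma\le\nu+\nu')\ge c$. Markov's inequality for $\nu+\nu'$ now gives $\Pr(\sigma\le Ct)\ge c/2$ for a large $C$. This holds for every translate of $J$, so a bounded number of repetitions raises the probability to $15/16$.

(b) For $1\le h<Q$, put $\zeta=e(h\alpha)$, $\zeta'=e(-hy/Q)$, and

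$$\tilde\lambda(h)=1-\mathrm E\,e(hb/Q)=\mathrm E(1-\zeta\zeta').$$

We use the identity

$$1-\zeta\zeta'=(1-\zeta)+(1-\zeta')-(1-\zeta)(1-\zeta').\tag{17}$$

Here $\mathrm E|1-\zeta|^2=2\operatorname{Re}\lambda(h)$. By Lemma 1(a), both $|\mathrm E(1-\zeta')|$ and $\mathrm E|1-\zeta'|^2$ are at most $C|\lambda(Q)|$. For small $c_2$ it follows that

$$t|\tilde\lambda(h)-\lambda(h)|\le Cc_2+C\sqrt{c_2\,t\operatorname{Re}\lambda(h)}\le\tfrac12\operatorname{Re}(1+t\lambda(h)).$$

Replacing $\lambda$ by $\tilde\lambda$ thus multiplies the real part of $1+t\lambda(h)$ by at most $3/2$, and its modulus by at least $1/2$. Hence

$$\sum_{h=1}^{Q-1}\operatorname{Re}\frac1{1+t\tilde\lambda(h)}\le\frac6{16}.$$

Fourier inversion modulo $Q$, together with (8) for $\tilde\lambda$, gives for every $r$

$$\Pr(Z_{\nu+\nu'}\equiv r)\ge\frac5{8Q},\qquad\Pr(Z_\nu\equiv r)+\Pr(Z_\nu\equiv-r)\le\frac3Q.$$

These bounds replace (15) and (16), and the proof ends as in (a). ∎

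### B. Algorithm

The following procedure completes a word and assigns it a length. Its tolerance is relaxed in stages, which keeps the dictionary finite.

**Algorithm 1.** The input is $Q\ge1$, a rounding direction, and the symbols read so far. Let $S$ denote the current self-information, and let $\ell$ be $S$ rounded in the given direction.

1. Set $k\leftarrow0$.
2. Let $Q_k=\lceil Q/2^k\rceil$. Read symbols until $|\ell-S|\le2/Q_k$, but read at most $\lfloor C_0T(Q_k-1)\rfloor$ of them.
3. If $|\ell-S|\le2/Q_k$, end the word, assign it the length $\ell$, and stop.
4. Set $k\leftarrow k+1$ and return to step 2.

The algorithm stops at the latest when $Q_k\le2$. It therefore reads at most $C_0V(Q)$ symbols, where

$$V(Q)=\sum_{0\le k\le\log Q}T(Q_k-1)\le T(Q-1)\log(2Q).\tag{18}$$

By Lemma 5(a), it reaches stage $k$ with probability at most $16^{-k}$, whatever its input. Conditionally on the input, the excess $x$ and the number $\tau'$ of symbols read consequently satisfy

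$$|x|\le1,\qquad\mathrm Ex^2\le C/Q^2,\qquad\mathrm E\tau'^2\le C\,T(Q-1)^2.\tag{19}$$

**Lemma 6.** *For $Q\ge1$ and every integer $n\ge T(Q-1)$, there is a dictionary with $\mathcal R_W\le C/(Q^2n)$, $\mathcal D_W\le Cn$, and word lengths at most $n+C_0V(Q)$.*

*Proof:* Read $n$ symbols and then run Algorithm 1, with a direction that depends on this prefix. Always rounding down gives $K\ge1$, and always rounding up gives $K\le1$. Pass from the first rule to the second by changing one prefix at a time. Since $|x|\le1$, each change moves $K$ by at most $2q^n$. The first rule with $K\le1$ thus has $1-K\le2q^n$.

For this rule, (4), (5) and (19) give $\mathrm Ex\le C/Q^2+3q^n$. This is at most $C/Q^2$ because $n\ge Q$. Finally, $\tau\ge n$ and $\mathrm E\tau^2\le Cn^2$. ∎

**Corollary 2.** *There are $c,C>0$, depending only on $p_*$, such that $V(Q)\le c\log M$ implies*
$$\mathcal R_{\min}(M)\le\frac C{Q^2\log M}.$$

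*Proof:* Take $n=\lfloor\log M/(2\log m)\rfloor$ in Lemma 6. For small $c$ we have $T(Q-1)\le C_0V(Q)\le n$, so there are at most $m^{2n}\le M$ words. ∎

### C. Sources Close to a Lattice

**Lemma 7.** *There is $c_3>0$, depending only on $p_*$, with the following property. Let $Q\ge2$, $t=T(Q-1)$ and $|\lambda(Q)|\le\varepsilon\le c_3/t$. Then there is a dictionary with $\mathcal R_W\le C\varepsilon/Q^2$, $\mathcal D_W\le Ct$, and word lengths at most $Ct\log(1/\varepsilon)$.*

*Proof:* Since $t\ge\max\{Q,T(1)\}$, Lemma 2(a) gives $Q^2/\varepsilon\le Q^2C^QT(1)\le C^t$. We can therefore choose an integer $n$ with

$$t\le n\le Ct,\qquad q^n\le\varepsilon/Q^2.$$

Put $\eta=n\varepsilon\le Cc_3$. We take $c_3\le\min\{c_2,1/2\}$ small enough that $\eta\le1$. The constants below do not depend on $c_3$.

Assign a label $r\in\{-1,0,1\}$ to each prefix of length $n$. After reading the prefix, continue until the current value of $Z$ satisfies $Z+r\equiv0\pmod Q$, but for at most $\lfloor C_0t\rfloor\lceil\log(1/\varepsilon)\rceil$ further symbols. Let $\sigma$ be the total number of symbols read by then. There are two cases.

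- If the congruence holds and $|Y_\sigma|\le1$, end the word with $\ell=(Z_\sigma+r)/Q$. Then $x=(r-Y_\sigma)/Q$.
- Otherwise, complete the word by Algorithm 1, rounding up. Call this event $B$.

In both cases $|x|\le1$.

We first derive estimates that hold for every labeling. Apply Lemma 5(b) in consecutive rounds of $\lfloor C_0t\rfloor$ symbols. It shows that $\mathrm E\sigma^2\le Cn^2$, and that the congruence fails with probability at most $\varepsilon$. Wald's identities state that

$$\mathrm EY_\sigma=\mathrm E\sigma\,\mathrm Ey,\qquad\mathrm E(Y_\sigma-\sigma\,\mathrm Ey)^2=\mathrm E\sigma\operatorname{Var}y.$$

With Lemma 1(a), they give $|\mathrm EY_\sigma|\le C\eta$ and $\mathrm EY_\sigma^2\le C\eta$. In particular, $\Pr(B)\le C\eta$.

Let $\xi=Qx-r$. Outside $B$ we have $\xi=-Y_\sigma$. On $B$, the conditional second moment of $\xi$ is at most $C$ by (19). Hence $\mathrm E\xi^2\le C\eta$. Applying the Cauchy–Schwarz inequality to the last term of $\mathrm E\xi=-\mathrm EY_\sigma+\mathrm E[(\xi+Y_\sigma)\mathbf 1_B]$, we conclude that

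$$\mathrm E\xi^2\le C\eta,\qquad|\mathrm E\xi|\le C\eta.\tag{20}$$

We now choose the labels. If all of them equal the same $r=\pm1$, then

$$|K-2^{-r/Q}|\le2\,\mathrm E|\xi|/Q\le C\sqrt\eta/Q,$$

whereas $|2^{-r/Q}-1|\ge1/(2Q)$. For small $c_3$, the constant labeling $-1$ thus has $K>1$, and the constant labeling $1$ has $K<1$. Change the labels one at a time, first all from $-1$ to $0$, and then all from $0$ to $1$. The first labeling with $K\le1$ has $1-K\le2q^n$.

This labeling does not use both signs. With $R=\mathrm Ex\ge0$, (20) therefore gives

$$\mathrm Er^2=|\mathrm Er|\le QR+C\eta.$$

By (4) and (5),

$$Q^2R\le\tfrac12\mathrm E(r+\xi)^2+3Q^2q^n\le\mathrm Er^2+C\eta\le QR+C\eta.$$

Since $Q\ge2$, it follows that $R\le C\eta/Q^2$, and so $\mathcal R_W\le R/n\le C\varepsilon/Q^2$.

The delay bound follows from $\tau\ge n$ and $\mathrm E\tau^2\le Cn^2$. The bound on word lengths follows from (18) and $2Q\le1/\varepsilon$. ∎

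We can now prove the main theorem.

*Proof of Theorem 1:* Let $Q^*$ attain the maximum that defines $\Lambda(\rho)$.

(a) If $Q^*=0$, then $\Lambda(\rho)=1$ and the claim is trivial. Otherwise, $\mathcal R_W\le c_0\rho/2$ and Theorem 2 give $\mathcal D_W\ge c_0\Lambda(\rho)/2$. The bound on $|W|$ follows from (6).

(b) Put $Q=Q^*+1$, $t=T(Q-1)=\Lambda(\rho)$ and $\varepsilon=32\rho Q^2$. Then $Q\le2/\rho$, and $T(Q)>32/\varepsilon$ by the maximality of $Q^*$. Since $\log|W|$ is at most $\log m$ times the largest word length, it suffices to bound word lengths in place of $\log|W|$.

If $\varepsilon t>c_3$, apply Lemma 6 with $n=\lceil t\rceil$. The redundancy is at most $C/(Q^2t)\le C\rho$, and (18) bounds the word lengths.

If $\varepsilon t\le c_3$, then $T(Q)>4t$, so $|\lambda(Q)|\le\varepsilon$ by Lemma 2(c). For $Q\ge2$, Lemma 7 gives the required dictionary. For $Q=1$ we have $|\lambda(1)|\le c_3$. We may take $c_3$ so small that the second case of Lemma 1(b) then holds with $h=1$. The lengths $b_j$ define a prefix code for single symbols, with redundancy $-\mathrm Ey\le C\varepsilon\le C\rho$. ∎

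## V. The Redundancy Exponent

For power laws in $\log M$, the logarithmic factor of Theorem 1(b) disappears.

**Theorem 3.** *For every non-dyadic source and every $a>0$,*

$$\mathcal R_{\min}(M)=O\big((\log M)^{-1-2/a}\big)\quad\Longleftrightarrow\quad T(Q)=O(Q^a).$$

*Consequently, (3) holds, with $2/\infty=0$.*

*Proof:* Assume the bound on the left. For large $Q$, apply Corollary 1 with $M=\lfloor2^{c_1T(Q)}\rfloor$. This gives $1/(Q^2T(Q))=O(T(Q)^{-1-2/a})$, which is the bound on the right.

Conversely, $T(Q)=O(Q^a)$ implies $V(Q)=O(Q^a)$. Corollary 2 then applies with $Q$ equal to the integer part of a small multiple of $(\log M)^{1/a}$.

Corollary 2 with $Q=1$ shows that $\beta\ge1$. It follows that $\beta=1+2/\omega'$, where $\omega'=\limsup\log T(Q)/\log Q$. By Lemmas 2(a) and 3(b),

$$\omega'=\limsup_{Q\to\infty}\frac{\log\sum_{h=1}^Q1/|\lambda(h)|}{\log Q}.$$

The sum diverges because $|\lambda(h)|\le2$, so this is the standard formula for the abscissa of convergence $\omega$. ∎

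Some bounds require no knowledge of $\omega$. Part (c) below raises the exponent $5/3$ that follows from [5] to $2$.

**Corollary 3.** *Every non-dyadic source satisfies:*

*(a) $\mathcal R_{\min}(M)\ge c/(\log M)^3$ for infinitely many $M$.*

*(b) $\mathcal R_{\min}(M)=O\big(1/(\log M\,(\log\log M)^2)\big)$ as $M\to\infty$.*

*(c) $\mathcal R_{\min}(M)\le C\log\log M/(\log M)^2$ for infinitely many $M$.*

*Proof:* (a) Take $M=\lfloor2^{c_1T(Q)}\rfloor$ in Corollary 1 and use $Q\le T(Q)$.

(b) By (18) and Lemma 2(a), $V(Q)\le C^QT(1)$. Take $Q=\lfloor c\log\log M\rfloor$ in Corollary 2.

(c) Let $\alpha_j$ be irrational, and let $Q$ be the denominator of one of its continued fraction convergents. The points $h\alpha_j$, $0\le h<Q$, are $1/(2Q)$-separated modulo $1$. Since $|\lambda(h)|\ge8p_*\|h\alpha_j\|^2$, Lemma 2(a) gives $T(Q-1)\le CQ^2$. Apply Corollary 2 with $\log M=\lceil CQ^2\log(2Q)\rceil$. ∎

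## VI. Examples

### A. Two Rational Sources

Let $\theta=\log3$. Let $\mu\ge2$ be its irrationality exponent, that is, the supremum of the numbers $v$ for which $\|h\theta\|<h^{1-v}$ infinitely often.

Put $d=\min_{1\le h\le Q}\|h\theta\|$. The points $0,\theta,\dots,Q\theta$ are $d$-separated modulo $1$. So for $k=1,2$, the sum $\sum_{h=1}^Q\|h\theta\|^{-k}$ lies between $d^{-k}$ and $2d^{-k}(1+\ln Q)$. Its upper growth exponent is therefore $k(\mu-1)$.

The source $(1/3,2/3)$ has $|\lambda(h)|=2|\sin\pi h\theta|$. By Theorem 3,

$$\beta=1+\frac2{\mu-1}.$$

Its exponent is $3$ if and only if $\log3$ has irrationality exponent $2$, which is an open question in number theory. Thus a formula valid for every source has to involve Diophantine quantities.

The source $(3/8,\,1/3,\,1/4,\,1/24)$ has $\lambda(h)=\frac34(1-\cos2\pi h\theta)$, so

$$\beta=1+\frac1{\mu-1}\le2.$$

For this source the exponent $3$ fails, whatever the value of $\mu$.

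### B. Typical Sources

For every $m\ge2$ and Lebesgue-almost every source, $T(Q)=\Theta(Q)$. Corollaries 1 and 2 then give $\mathcal R_{\min}(M)=\Theta((\log M)^{-3})$. Hence Corollary 3(a) is of the best possible order, and the size bound in Theorem 1(a) is attained.

To prove the claim, it suffices to show that almost every source has some $\kappa>0$ with

$$|\lambda(h)|\ge\kappa h^{-3/4}\qquad(h\ge1).\tag{21}$$

Indeed, (17) and the Cauchy–Schwarz inequality give $|\lambda(h-h')|\le4\max\{|\lambda(h)|,|\lambda(h')|\}$. Among $0$ and any $j$ integers in $[1,Q]$, two differ by at most $Q/j$. So the $j$th smallest of $|\lambda(1)|,\dots,|\lambda(Q)|$ is at least $(\kappa/4)(j/Q)^{3/4}$, and Lemma 2(a) gives $T(Q)=O(Q)$. Since $\lambda(h)\ne0$, we need (21) only for large $h$.

Let $m\ge3$. Kleinbock and Margulis [11] prove that a connected analytic submanifold of $\mathbb R^m$ lying in no affine hyperplane is extremal. That is, almost every point of it satisfies $\max_j\|h\alpha_j\|\ge h^{-1/m-\delta}$ for each $\delta>0$ and all large $h$. Apply this to the hypersurface $\sum_j2^{-\alpha_j}=1$. As $1/m<3/8$, Lemma 1(a) gives (21).

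Let $m=2$. Then $\alpha_2=G(\alpha_1)$, where $G(s)=-\log(1-2^{-s})$ has $G'(\alpha_1)=-p_1/p_2$ and $G''>0$. We use the following count [12], [13, Thm. 4]. If $G$ is $C^2$ with nonvanishing second derivative on a compact interval $I$, then only $O(H^{4/3})$ integer pairs $(b,h)$ satisfy $1\le h\le H$, $b/h\in I$ and $\|hG(b/h)\|<H^{-2/3}$.

Restrict $\alpha_1$ to a compact subinterval of $(0,\infty)$, and suppose that $|\lambda(h)|<h^{-3/4}$ with $H/2<h\le H$. Lemma 1(a) and Taylor's formula give

$$|\alpha_1-b_1/h|=O(H^{-11/8}),\qquad hG(b_1/h)-b_2=\frac{\mathrm Ey}{p_2}+O(y_1^2/h)=O(H^{-3/4}).$$

By the count, such $\alpha_1$ form a set of measure $O(H^{4/3-11/8})=O(H^{-1/24})$. Summing over $H=2^k$ and applying the Borel–Cantelli lemma proves (21).

### C. Nearly Fair Coins

Consider the source $(\frac12+\delta,\frac12-\delta)$, with $p_*=0.4$. We show that, for all sufficiently small $\delta>0$ and all $M\ge2$,

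$$\mathcal R_{\min}(M)\ge c\,\delta^2\exp(-C\delta^2\log M).\tag{22}$$

Let $n=\lceil\delta^{-2}\rceil$ and $k=\lceil3\log M/n\rceil$. The steps of $S_j-j$ are bounded by $C\delta$. As $\delta\to0$, their mean is asymptotic to $-2\delta^2/\ln2$ and their variance to $(2\delta/\ln2)^2$. On the time scale $n$, this walk therefore converges to a Brownian motion with drift.

Hence there is $c_4>0$ such that the walk lies in $[0.4,0.6]$ at time $n$ with probability at least $c_4$. From any point of that interval, it also has probability at least $c_4$ of staying in $[\frac14,\frac34]$ for $n$ steps and ending in $[0.4,0.6]$. Thus

$$\Pr\big(\|S_j\|\ge\tfrac14\ \text{ for all }n\le j\le(k+1)n\big)\ge c_4^{k+1}.$$

Given a code with at most $M$ words, parse successive words until at least $n$ symbols have been read. Let $\tau^*$ be the total length and $x^*$ the total excess. The concatenated codewords form a prefix code, and Wald's identity gives $\mathrm Ex^*=\mathcal R_W\mathrm E\tau^*$. At most $n$ words are parsed and $q\le0.6$, so for $j\ge0$,

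$$\Pr\big(\tau^*>(k+1)n+j\big)\le nMq^{kn+j}\le n(0.76)^{kn}q^j.$$

For small $\delta$, it follows that $\mathrm E\tau^*\le(k+2)n$, and that $|x^*|\ge\frac14$ with probability at least $c_4^{k+1}/2$. Now (4) and (5) give $\mathcal R_W\ge c\,c_4^{k+1}/((k+2)n)$, which proves (22).

This example shows that the logarithm in Theorem 1(b) cannot be removed. Take $\rho=\delta^3$. Since $|\lambda(1)|\le C\delta^2$, we have $T(1)\ge c\delta^{-2}$, so $Q^2T(Q)\le1/\rho$ forces $Q\le C\delta^{-1/2}$. For $h$ in this range $|\lambda(h)|\ge ch^2\delta^2$, and hence $\Lambda(\rho)\le C\delta^{-2}$. By (22), a redundancy within any fixed multiple of $\rho$ requires $\log M\ge c\Lambda(\rho)\log(1/\rho)$ once $\delta$ is small enough.

It also shows that Corollary 3(b) is not uniform in the source. Taking $\delta=(\log M)^{-1/2}$ in (22) gives $\mathcal R_{\min}(M)\ge c/\log M$ for large $M$. By Corollary 2 with $Q=1$, this is the order of the worst case among sources with $p_j\ge0.4$.

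## VII. Conclusions

For each non-dyadic memoryless source, the resolution time $T(Q)$ determines the tradeoff between V2V redundancy and symbol delay up to constant factors. It determines the exponent $\beta$ exactly. The lower bound applies to all dictionaries simultaneously, and the matching dictionaries come from explicit stopping rules.

The results have three limits. At a single target redundancy $\rho$, the logarithm of the dictionary size is located only within a factor $\log(2/\rho)$, although the examples show that both ends of this range occur. The constants have not been optimized, so the bounds are not intended to replace the pruning of [3] for small tables. Finally, while $\Lambda(\rho)$ involves only finitely many frequencies, evaluating $\omega$ for a particular source can be an open Diophantine problem.
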